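# Learning to Route in Congested Networks: An Elementary Regret Analysis and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret bound of Gollapudi, Kollias, Maheshwari and Wu (2023) for a platform that routes travelers while learning affine edge costs. Their theorem is false as stated. Their algorithm has linear regret on a network with four edges, and whenever the objective gives positive weight to the equilibrium potential, no algorithm has sublinear regret on all networks.

We give a corrected algorithm with an elementary analysis, based on a scalar Chernoff bound and a doubling argument for medians. For socially optimal routing on any network, its regret is $O(|E|\sqrt{T\log T})$, where $T$ is the horizon and $|E|$ is the number of edges. This recovers the published bound, including its constant, under a normalization that the original proof also uses. The same holds for every trade-off between efficiency and fairness if free-flow times are known, or if regret is measured against deviations of one traveler. It holds within a factor of two if travelers share an origin.

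**Keywords:** Online learning, Congestion games, Confidence bands, Regret analysis

## 1. Introduction

A navigation platform observes a road only when it sends travelers there, and only at the load that it creates. If a road always carries the same load, the platform never learns to separate its free-flow time from its congestion delay. *How much does the platform need to learn in order to route well, and how simply can this be proved?*

We study this question in the model of Gollapudi et al. (2023). The platform minimizes a combination of the average travel time, with weight $\xi$, and the potential of the routing game, with weight $1-\xi$. Their Theorem 6 asserts regret $O(|E|\sqrt T\log T)$ for every network and every $\xi$. Their algorithm uses the lower corner of a confidence rectangle for the intercept and slope of each edge.

This statement cannot be proved as printed, and we depart from it in two ways. First, the algorithm must change, because the rectangles need not shrink and its regret can be linear for every $\xi$ (Proposition 6). Second, for $\xi<1$ some further hypothesis is necessary for any algorithm (Proposition 7).

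We propose an algorithm that keeps a lower confidence bound on the travel time at each load (Algorithm 1). For $\xi=1$, it attains the published bound on all networks. For general $\xi$, it does so when free-flow times are known, when regret is measured against individual deviations, or when travelers share an origin (Theorem 4 and Proposition 5). Our bound also improves $\log T$ to $\sqrt{\log T}$. Up to logarithms, it improves the dependence on the largest capacity $\bar d$ from $\bar d^{3/4}$ to $\bar d^{1/2}$.

The original argument follows the linear bandit analysis of Abbasi-Yadkori et al. (2011), as would a repair based on confidence ellipses. Ours is simpler in three respects:

(1) The confidence sets constrain plain sums of residuals, so a scalar Chernoff bound shows that they are valid. We need no regularizer, no bound on the parameters, and no self-normalized inequality.

(2) The accumulated error is bounded without matrices or determinants. Every sufficiently large group of badly estimated observations doubles the range of loads at which the cost is known accurately. This can happen only about $\log_2\bar d$ times.

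(3) The regret is bounded directly by errors in travel times, so there is no comparison between rectangles and ellipses.

Several ingredients come from earlier work. Confidence regions defined by residual sums over intervals, with bounds computed by linear programming, appear in Davies et al. (2009). Bounding a monotone function by one-sided averages is standard in shape-restricted regression (Dümbgen (2003)), and Chatterjee and Sen (2021) use shape-restricted bands in bandit problems. Counting large errors by splitting them into disjoint groups is the method of Russo and Van Roy (2013). Our variant represents each group by its median load.

Additionally, Cui et al. (2022) bound the regret against individual deviations in congestion games by optimistically estimating the cost at each load separately. Our treatment of deviations follows theirs. Separate estimation is also elementary, but here its usual analysis gives $\sum_j\sqrt{jT_j}$ per edge, where $T_j$ counts the steps with load $j$. This can be of order $\bar d\sqrt T$, which misses the published bound. Our argument pools the data across loads.

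## 2. The Model

Each edge $e\in E$ of a directed network has an integer capacity $d_e\ge1$ and an unknown cost function $\ell_e(x)=\theta_{e,0}+\theta_{e,1}x$ with positive coefficients. The intercept $\theta_{e,0}$ is the *free-flow time*. We write
$$\bar d=\max_e d_e,\qquad K=\max_e d_e\,\ell_e(d_e).$$

In each step $t=1,\dots,T$, where $T\ge2$, the platform receives requests from $N^t\ge\underline N\ge1$ travelers. It assigns each of them a route for their origin-destination pair, subject to the capacities. Let $W^t$ be the nonempty set of feasible integer load vectors, and let $w^t\in W^t$ be the chosen one.

Each of the $w_e^t$ travelers on edge $e$ supplies an *observation* $(x,c)$, where $x=w_e^t$ and $c=\ell_e(x)+\epsilon$. The noise terms are independent of each other and of everything determined before they are drawn. They satisfy $\mathbb E\exp(z\epsilon)\le\exp(z^2/2)$ for all real $z$.

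Given $\xi\in[0,1]$, set $a^t=\xi/N^t$ and $b=1-\xi$. The objective and the regret are
$$\Psi^t(w)=\sum_{e\in E}\Big(a^t w_e\ell_e(w_e)+b\sum_{j=1}^{w_e}\ell_e(j)\Big),\qquad R(\xi)=\sum_{t=1}^T\Big(\Psi^t(w^t)-\min_{u\in W^t}\Psi^t(u)\Big).\tag{1}$$
Thus $\xi=1$ gives socially optimal routing, and $\xi=0$ gives equilibrium routing through the potential of Rosenthal (1973). We put $\Xi=1-\xi+\xi/\underline N$, so that $a^t+b\le\Xi$.

The *deviation regret* $R_{\rm dev}(\xi)$ is defined like $R(\xi)$, with the minimum restricted to feasible routings obtained by rerouting at most one traveler. In particular, $R_{\rm dev}(0)$ accumulates the largest saving available to an individual traveler. This is the quantity that motivates the potential in Remark 1 of Gollapudi et al. (2023).

Their Theorem 6 asserts that, with probability at least $1-|E|/T$,
$$R(\xi)\le 10\,|E|\,K\,\Xi\,\bar d^{3/4}\sqrt T\Big(2\ln(T\bar d)+\sqrt{2\bar d\,\|\theta\|\ln(T\bar d)}\Big).\tag{2}$$

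**Remark.** Since the noise has unit scale, (2) requires a normalization. The original proof implicitly takes $K\ge1$ when it bounds $\min(K,y)$ by $K\min(1,y)$. To see that some such condition is needed, consider one traveler, standard Gaussian noise, and two parallel edges of capacity one with costs $\delta$ and $2\delta$ in unknown order. For fixed $T$, the two cases become indistinguishable as $\delta\to0$. In one of them, the regret is then at least $KT/4$ with probability at least $1/3$.

## 3. Algorithms and Computation

We first construct the confidence sets. Let $\mathcal F_e$ be the set of affine functions with nonnegative coefficients. If the free-flow times are known, we also require $f(0)=\theta_{e,0}$.

A *tail* is a set of loads of the form $\{1,\dots,m\}$ or $\{m,\dots,d_e\}$, where $1\le m\le d_e$. Let $D_e^t(J)$ list the observations on $e$ before step $t$ whose load lies in $J$. With $L=4\ln(2\bar dT)$, define
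$$\mathcal C_e^t=\Big\{f\in\mathcal F_e:\ \Big|\sum_{(x,c)\in D_e^t(J)}\big(f(x)-c\big)\Big|\le\sqrt{L\,|D_e^t(J)|}\ \text{ for every tail }J\Big\}.\tag{3}$$
The optimistic cost at load $j$ and its error are
$$\tilde\ell_e^t(j)=\min_{f\in\mathcal C_e^t}f(j),\qquad \Delta_e^t(j)=\ell_e(j)-\tilde\ell_e^t(j).\tag{4}$$
The minimum is a linear program in two variables that is bounded below by zero, so it is attained. If $\mathcal C_e^t$ is empty, we set $\tilde\ell_e^t=0$.

The following three lemmas are proved in Appendix A.

**Lemma 1** *With probability at least $1-|E|/T$, we have $\ell_e\in\mathcal C_e^t$ for all $e$ and $t$.*

We call this the *clean event*. On it, $0\le\Delta_e^t(j)\le\ell_e(d_e)$ for $0\le j\le d_e$. We next note that the cost is known accurately at any load with many observations on both sides.

**Lemma 2** *Suppose that, before step $t$, edge $e$ has at least $k>0$ observations with load at most $m$, and at least $k$ with load at least $m$. On the clean event, $|\ell_e(m)-f(m)|\le2\sqrt{L/k}$ for every $f\in\mathcal C_e^t$.*

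Applying Lemma 2 to medians bounds the error accumulated by all travelers on an edge.

**Lemma 3** *On the clean event, every edge $e$ satisfies*
$$\sum_{t=1}^T w_e^t\,\Delta_e^t(w_e^t)\ \le\ \Gamma:=34\sqrt{\bar dT\log_2(4\bar d)\ln(2\bar dT)}+K\log_2(2\bar d).$$

The algorithm routes travelers as if the optimistic costs were correct.

> **Algorithm 1** Routing with lower confidence bands
>
> **Input:** the network, its capacities, $\xi$ and $T$.
>
> **For** $t=1,\dots,T$:
> 1. Compute $\tilde\ell_e^t$ from (3) and (4) for every edge.
> 2. Choose $w^t\in W^t$ minimizing $\tilde\Psi^t$, the objective in (1) with $\tilde\ell_e^t$ in place of $\ell_e$.
> 3. Route the travelers and record their observations.

The radius in (3) depends on $T$, as does the radius used in the original proof. Step 2 is an exact minimization over integer routings, and $\tilde\Psi^t$ need not be convex when $\xi>0$. We make no claim about its running time.

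## 4. Regret Analysis

**Theorem 4** *On any network, the following hold for Algorithm 1 on the clean event, and hence with probability at least $1-|E|/T$.*

*(a) If $\xi=1$, then $R(\xi)\le\Xi|E|\Gamma$.*

*(b) For any $\xi\in[0,1]$, if the free-flow times are known, then $R(\xi)\le\Xi|E|\Gamma$.*

*(c) For any $\xi\in[0,1]$, we have $R_{\rm dev}(\xi)\le\Xi|E|\Gamma$.*

*If $K\ge1$, each of these regrets is also at most the right side of (2).*

The factor $\Xi$ is the published one, so the bound for socially optimal routing still decreases as $1/\underline N$. The cost scale $K$ now enters only through a term that does not grow with $T$.

**Proof of Theorem 4.** Fix a step and omit $t$. Since $\Delta_e\ge0$, every $u$ with $\tilde\Psi(w)\le\tilde\Psi(u)$ satisfies
$$\begin{aligned}\Psi(w)-\Psi(u)&\le(\Psi-\tilde\Psi)(w)-(\Psi-\tilde\Psi)(u)\\&\le\sum_e\Big(a\,w_e\Delta_e(w_e)-a\,u_e\Delta_e(u_e)+b\sum_{u_e<j\le w_e}\Delta_e(j)\Big).\end{aligned}\tag{5}$$
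This applies to every $u\in W$. In each case of the theorem, the last term in parentheses is at most $b\,w_e\Delta_e(w_e)$:

- In (a), $b=0$.
- In (b), all candidates have the correct intercept, so $\Delta_e(j)=j\Delta_e(1)$ is nondecreasing.
- In (c), $u_e\ge w_e-1$, so the inner sum is empty or consists of the single term $j=w_e\ge1$.

The regret of the step is therefore at most $\Xi\sum_e w_e\Delta_e(w_e)$. Summing over $t$ and applying Lemma 3 proves (a)–(c).

It remains to compare with (2), whose right side is at least $20\,\Xi|E|K\bar d^{3/4}\sqrt T\Lambda$, where $\Lambda=\ln(T\bar d)$.

If $2\le T\le\exp(10)$, then $\sqrt T\le20\ln T$, by convexity in $\ln T$ and a check of the endpoints. The trivial regret bound $\Xi|E|KT$ then suffices.

Otherwise $\Lambda\ge10$, so $\ln(2\bar dT)\le0.11\Lambda^2$. Also $\log_2(4\bar d)\le2.2\sqrt{\bar d}$, because $\ln y\le0.74\sqrt y$ for $y>0$. Hence
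$$\Gamma\le(17+K)\,\bar d^{3/4}\sqrt T\Lambda,\tag{6}$$
and $17+K\le20K$ when $K\ge1$. □

When travelers share an origin, inequality (5) controls the full regret for every $\xi$ without knowledge of the free-flow times. The reason is that routing becomes a single-commodity flow problem, as in Fabrikant et al. (2004).

**Proposition 5** *Suppose that all travelers in each step share an origin and may use any simple path to their destination. For any $\xi\in[0,1]$, Algorithm 1 satisfies $R(\xi)\le2\Xi|E|\Gamma$ on the clean event. If $K\ge2$, it also satisfies (2).*

**Proof of Proposition 5.** We use two standard facts (Ahuja et al. (1993)). A nonnegative integer flow decomposes into unit flows on simple source-to-sink paths and cycles. A flow polytope with integer supplies and integer edge bounds has integer vertices.

Fix a step. Each $\tilde\ell_e$ is nonnegative and nondecreasing, so deleting cycles from a flow cannot increase $\tilde\Psi$. Hence (5) holds for every integer flow that meets the demands and capacities.

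Let $u$ be optimal. Put $k=1+\lceil b/a\rceil$ if $a>0$, and $k=\bar d$ if $a=0$. By integrality, the flow $x=w+(u-w)/k$ is the mean of a random integer flow $v$ with the same demands and with $v_e\in\{\lfloor x_e\rfloor,\lceil x_e\rceil\}$. The piecewise linear interpolation of each edge term of $\Psi$ is convex, so $\mathbb E\Psi(v)\le(1-1/k)\Psi(w)+\Psi(u)/k$. That is,
$$\Psi(w)-\Psi(u)\le k\,\mathbb E\big[\Psi(w)-\Psi(v)\big].\tag{7}$$

Let $s_e=\max(w_e-v_e,0)$. Then $\mathbb Es_e\le w_e/k$ and $s_e\le\lceil w_e/k\rceil$. Suppose that $s_e\ge1$. Then $k(s_e-1)\le w_e-1$, which rearranges to $(k-1)(s_e-1)\le v_e$. If $a>0$, this gives $b(s_e-1)\le av_e$. If $a=0$, the same inequality holds because $s_e=1$.

The function $\Delta_e$ is nonnegative, and it is convex because it is a maximum of affine functions. Thus $\Delta_e(j)\le\Delta_e(v_e)+\Delta_e(w_e)$ for $v_e<j<w_e$, and so
$$b\sum_{v_e<j\le w_e}\Delta_e(j)\le b\,s_e\Delta_e(w_e)+a\,v_e\Delta_e(v_e).$$
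This also holds when $s_e=0$. Substituting into (5) with comparator $v$, and then into (7), gives
$$\Psi(w)-\Psi(u)\le(ka+b)\sum_ew_e\Delta_e(w_e)\le2\Xi\sum_ew_e\Delta_e(w_e).$$
Lemma 3 proves the first claim. The comparison with (2) follows as before from (6), since $2(17+K)\le20K$ when $K\ge2$. □

## 5. Counterexamples in Two Small Networks

In this section we show why the published statement must change. Both examples have $K\ge1$. They use zero noise, which the model allows.

The original algorithm treats each edge as follows. With $y=(1,x)^\top$ and sums taken over past observations, it forms
$$V=2d_e^2I+\sum yy^\top,\qquad\hat\theta=V^{-1}\sum cy,\qquad\tilde\theta_i=\hat\theta_i-\sqrt{\beta_t\,(V^{-1})_{ii}}.$$
It updates these values after each use of the edge, and routes optimally for $\tilde\theta$. For $d_e=1$, the radius is $\beta_t=\sqrt2+\sqrt{2\ln t+2\ln(1+t/4)}$. We use only that this sequence is nondecreasing and that $\beta_2\ge2$.

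**Proposition 6** *There is an instance with four edges on which the algorithm of Gollapudi et al. (2023) has $R(\xi)=2(T-1)$, for every $\xi\in[0,1]$ and every initialization.*

**Proof of Proposition 6.** Join one origin to one destination by a direct edge and by a disjoint path of three edges. Every edge has capacity one and cost $\ell_e(x)=(1+x)/2$. Two travelers arrive in the first step, so all edges are used. In each later step one traveler arrives, and the objective equals that traveler's cost for every $\xi$.

After $n$ uses of an edge,
$$V=\begin{bmatrix}n+2&n\\n&n+2\end{bmatrix},\qquad\tilde\theta_0+\tilde\theta_1=\frac n{n+1}-\sqrt{\beta\,\frac{n+2}{n+1}},$$
where $\beta\ge\beta_2$ is the radius at its last update.

Until it is used again, the direct edge has optimistic cost $\frac12-\sqrt{3\beta_2/2}$. The long route always has optimistic cost at most $3-3\sqrt{\beta_2}$. This is strictly smaller, since
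$$(3-\sqrt{3/2})\sqrt{\beta_2}\ge3\sqrt2-\sqrt3>5/2.$$
Every later traveler therefore takes the long route and pays $3$ instead of $1$. □

The original proof fails at its Lemma 4, which claims that the rectangle lies in the confidence ellipse with squared radius enlarged by a factor $\upsilon_e^t\le6\sqrt{d_e}$. That proof bounds the diagonal entries of $V$ below by $2d_e^2t$, whereas their definition gives only $2d_e^2$. In the example above, $\upsilon_e^t=n+2$.

**Proposition 7** *For every $\xi<1$, there are two instances on one network, independent of $T$, with the following property. For any randomized algorithm and any $T$, on one of them $R(\xi)\ge(1-\xi)T/2$ with probability at least $1/2$.*

**Proof of Proposition 7.** Take a directed path $v_1\to\dots\to v_6$. In each step, traveler $i\in\{1,2\}$ goes from $o_i$ to $z_i$, so $\Xi=1-\xi/2$. Add the edges
$$o_1v_1,\quad o_1v_5,\quad v_4z_1,\quad v_6z_1,\qquad o_2v_1,\quad o_2v_3,\quad v_2z_2,\quad v_6z_2.$$
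The edge $e=v_3v_4$ has capacity two, and all other edges have capacity one.

Traveler 1 must use one of the segments $[v_1,v_4]$, $[v_5,v_6]$, $[v_1,v_6]$. Traveler 2 must use one of $[v_3,v_6]$, $[v_1,v_2]$, $[v_1,v_6]$. The capacities leave exactly two routings:
$$A=([v_1,v_4],[v_3,v_6]),\qquad B=([v_5,v_6],[v_1,v_2]).$$
Routing $A$ puts load two on $e$ and uses eight other edges. Routing $B$ avoids $e$ and uses six edges. One of these is $o_1v_5$, which $A$ does not use.

The two instances have $\ell_e(x)=5+x$ and $\ell_e(x)=1+3x$. Both have $\ell_e(2)=7$, so they produce identical observations. At load one, let $o_1v_5$ cost $3+(12-5\xi)/\Xi$, and let every remaining edge cost $1$. Then
$$\Psi(B)=8\Xi+7+5(1-\xi),\qquad\Psi(A)=8\Xi+7+(1-\xi)\ell_e(1)=\Psi(B)\pm(1-\xi).$$
The number $n$ of steps in which the algorithm chooses $A$ has the same distribution in both instances. The two regrets are $(1-\xi)n$ and $(1-\xi)(T-n)$. One of the events $n\ge T/2$ and $n\le T/2$ has probability at least $1/2$. □

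## 6. Concluding Remarks

Socially optimal routing requires accurate travel times only at the loads that the platform uses, and a doubling argument for medians bounds the total error at those loads. This gives an elementary proof of the bound of Gollapudi et al. (2023) for a corrected algorithm. Minimizing the potential also involves loads that may never be observed, which is why the unrestricted statement fails. Known free-flow times or a shared origin remove this obstacle, and it does not arise for individual deviations.

## Appendix A. Proof of Lemmas

**Proof of Lemma 1.** Fix an edge, a tail $J$, and an integer $1\le n\le\bar dT$. Let $S$ be the sum of the noise terms of the first $n$ observations with load in $J$, or of all such observations if there are fewer.

Whether a term enters $S$ is determined before that term is drawn, and at most $n$ terms enter. Successive conditioning therefore gives $\mathbb E\exp(zS-z^2n/2)\le1$. Markov's inequality with $z=\pm\sqrt{L/n}$ yields
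$$\Pr\big(|S|>\sqrt{Ln}\big)\le2\exp(-L/2)=\frac1{2\bar d^2T^2}.$$
Take a union bound over the $|E|$ edges, at most $2\bar d$ tails, and $\bar dT$ values of $n$. □

**Proof of Lemma 2.** Let $g=\ell_e-f$. Both $\ell_e$ and $f$ satisfy (3), so the average of $g$ over any $D_e^t(J)$ of size at least $k$ has absolute value at most $2\sqrt{L/k}$. Since $g$ is affine, it is monotone. Hence $g(m)$ lies between its averages for $J=\{1,\dots,m\}$ and $J=\{m,\dots,d_e\}$. □

**Proof of Lemma 3.** Fix $s>0$ and set $k=36L/s^2$, so that $2\sqrt{L/k}=s/3$. Call step $t$ *bad* if $w_e^t\ge1$ and $\Delta_e^t(w_e^t)>s$. Let $M(s)$ be the number of observations on $e$ in bad steps.

Group the bad steps chronologically into blocks, closing a block as soon as it contains at least $2k$ observations. Each closed block contains fewer than $2k+d_e$ observations, and fewer than $2k$ are left over. For the $i$th closed block, let $m_i$ be a median of the loads of its observations, chosen among those loads. Let $H_i$ be the smallest interval containing $m_1,\dots,m_i$, and let $|H_i|$ be its length.

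We claim that $|H_i|\ge2|H_{i-1}|+1$ for $i\ge2$. Choose a step $t$ in block $i$ with $w_e^t=m_i$. Since $t$ is bad, some $f\in\mathcal C_e^t$ makes $g=\ell_e-f$ satisfy $g(m_i)>s$. Each earlier median has at least $k$ observations from its own block on either side, counting ties. Lemma 2 therefore gives $|g|\le s/3$ at all earlier medians, and hence on $H_{i-1}$.

Thus $g$ varies by at most $2s/3$ across $H_{i-1}$, but by more than $2s/3$ between that interval and $m_i$. Since $g$ is affine, the distance from $m_i$ to $H_{i-1}$ exceeds $|H_{i-1}|$. The loads are integers, so the claim follows.

Consequently $2^{i-1}\le|H_i|+1\le\bar d$, and there are at most $h=\log_2(2\bar d)$ closed blocks. This gives $M(s)\le2k(h+1)+hd_e$. Also $M(s)\le\bar dT$, and $M(s)=0$ for $s\ge\ell_e(d_e)$. Therefore
$$\begin{aligned}\sum_{t=1}^Tw_e^t\Delta_e^t(w_e^t)=\int_0^{\ell_e(d_e)}M(s)\,ds&\le hK+\int_0^\infty\min\Big\{\bar dT,\ \frac{72(h+1)L}{s^2}\Big\}\,ds\\&=hK+2\sqrt{72(h+1)L\,\bar dT}\ \le\ \Gamma,\end{aligned}$$
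where the last inequality uses $L=4\ln(2\bar dT)$ and $2\sqrt{288}<34$. □
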